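# Optimal Aggregation of Full-Sample Spectral Density Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider lag window spectral density estimators computed from all $n$ observations of a stationary time series, with windows spanning a space of dimension $M$. We construct an estimator whose $L_2$-risk exceeds that of their best linear combination by $O(M/n)$, uniformly over all windows and bandwidths. The series is assumed to have a bounded spectral density, summable fourth cumulants, polynomial mixing and nondegenerate sample autocovariances. No moment beyond the fourth is needed. A lower bound shows that the order $M/n$ is optimal. This improves the oracle inequality of C. Chang and D. Politis, whose remainder grows linearly with the largest bandwidth and whose candidates use only a training set.

**Keywords:** Aggregation, Lag window, Oracle inequality, Spectral analysis

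## Introduction

Let $X_1,\dots,X_n$ be observations of a strictly stationary series with mean zero, finite fourth moment, autocovariances $\gamma_k$ and spectral density $p(\lambda)=\frac1{2\pi}\sum_k\gamma_ke^{-ik\lambda}$. The risk of an estimator $\hat p$ is
$$R_n(\hat p,p):=E\|\hat p-p\|^2,\qquad \|f\|^2:=\int_{-\pi}^{\pi}f(\lambda)^2\,d\lambda .$$
With $\hat\gamma_k:=\frac1n\sum_{t=1}^{n-k}X_tX_{t+k}$, our candidates are the lag window estimators
$$\hat p_j(\lambda):=\frac1{2\pi}\sum_{|k|<n}w_{j,|k|}\,\hat\gamma_{|k|}\,e^{-ik\lambda},\qquad j=1,\dots,J. \tag{1}$$
Usually $w_{j,k}=w_j(k/b_j)$ for a kernel $w_j$ and a bandwidth $b_j$, but we allow any deterministic real weights. Let $M\ge1$ be the dimension of the span of the $J$ weight sequences. We seek an estimator satisfying
$$R_n(\hat p,p)\le\inf_{c\in\mathbb R^J}R_n\Big(\sum_{j=1}^Jc_j\hat p_j,\,p\Big)+\Delta_{n,M} \tag{2}$$
with the smallest possible remainder.

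Chang and Politis (2014) posed this problem. They computed the candidates on a training set of size $n_t$ and combined them on a validation set of size $n_v$. Their remainder is
$$\frac{b\,p^2(0)M}{\pi n_v}+o(bM/n_v),\qquad b:=\max_jb_j .$$
This leaves two losses. First, $b/n$ is already the order of the integrated variance of the widest candidate, so the remainder is in general not negligible beside the risk. Second, the benchmark itself is weakened, because restricting a candidate to the training set multiplies its variance by about $n/n_t$.

We remove both losses. Theorem 1.1 gives (2) for the full-sample candidates (1), with $\Delta_{n,M}$ of order $M/n$ and no restriction on the windows. For example, if $M$ is fixed and $b\asymp n^{1/5}$, the remainder falls from order $n^{-4/5}$ to $n^{-1}$. Theorem 1.4 shows that the order $M/n$ cannot be improved.

For candidates independent of the data, the rate $M/n$ is known from Tsybakov (2003) in regression and from Rigollet and Tsybakov (2007) for probability densities. For spectral densities, Efromovich (1998) and Comte (2001) built adaptive estimators from particular families of smoothers. Butucea et al. (2017) matched the best single member of a fixed collection, for Gaussian series and Kullback–Leibler loss.

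Aggregation of affine estimators on their own sample has been studied in regression by Dalalyan and Salmon (2012) and Bellec (2018), among others. The closest result we know is that of Peng (2026), who obtains the optimal rate of linear aggregation for independent sub-Gaussian errors, under a lower bound on the minimum stable rank of the collection. Here the errors $\hat\gamma_k-E\hat\gamma_k$ are dependent, have unknown variances, and may have only two moments, and the collection is arbitrary.

Our procedure starts from an unbiased risk criterion in the spirit of Mallows (1973). We add a penalty on estimated normal equations, as in the generalized method of moments (Hansen, 1982), and a ridge term built from the optimal design of Kiefer and Wolfowitz (1960). The cost of these penalties is recovered by a leverage-dependent correction, an idea used in regression by Forster and Warmuth (2002).

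Section 1 contains the procedure and the upper and lower bounds. Section 2 concludes.

## 1. Theoretical Results

### 1.1. Aggregation Procedure

Let $n\ge26$ and $\ell:=\lfloor n/26\rfloor$. Fix an integer $1\le k_0\le\ell$ and put $K:=\{k_0,\dots,\ell\}$. Lags below $k_0$ will not be shrunk. The choice $k_0=1$ suffices except in degenerate cases; see Theorem 1.2.

Vectors are indexed by $\{0,\dots,\ell\}$ and restricted to $K$ where the context requires. Products of vectors are taken coordinatewise, $|\cdot|$ is the Euclidean norm, and $D_v$ is the diagonal matrix with diagonal $v$.

**Design weights.** Let $Y_k:=\frac n{n-k}\hat\gamma_k$, which is unbiased for $\gamma_k$. Let $W\subset\mathbb R^K$ be spanned by the constant vector $1$ and the vectors $((1-k/n)w_{j,k})_{k\in K}$, and let $d:=\dim W\le M+1$. On $K$, every linear combination of the candidates estimates $\gamma$ by $(1-a)Y$ for some $a\in W$.

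Let the columns of $U$ be an orthonormal basis of $W$. Write $u_k^\top$ for its rows, and $P:=UU^\top$. Choose $\nu_k\ge0$ with $\sum_{k\in K}\nu_k=d$ to maximize $\det(U^\top D_\nu U)$. The theorem of Kiefer and Wolfowitz (1960) states that
$$u_k^\top(U^\top D_\nu U)^{-1}u_k\le1,$$
with equality whenever $\nu_k>0$. Since $U^\top D_\nu U\ge\nu_ku_ku_k^\top$, it follows that $\nu_k\le1$. Set
$$\mu_k:=\tfrac12(P_{kk}+\nu_k),\qquad \Gamma:=U(U^\top D_\mu U)^{-1}U^\top .$$
Then
$$0\le\mu_k\le1,\qquad\sum_{k\in K}\mu_k=d,\qquad P_{kk}\le2\mu_k,\qquad\Gamma_{kk}\le2, \tag{3}$$
and the Cauchy–Schwarz inequality gives
$$\langle a,y\rangle^2\le\Big(\sum_{k\in K}\mu_ka_k^2\Big)\,y^\top\Gamma y\qquad(a\in W,\ y\in\mathbb R^K). \tag{4}$$

**Penalties.** For $r=0,\dots,8$, define the block estimates
$$A^{(r)}_k:=\frac1\ell\sum_{t=3r\ell+1}^{(3r+1)\ell}X_tX_{t+k},\qquad 0\le k\le\ell .$$
We use four pairs of blocks.

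| Pair $i$ | Blocks $(A,B)$ | Observation times |
|---|---|---|
| 1 | $(A^{(0)},A^{(1)})$ | $1,\dots,5\ell$ |
| 2 | $(A^{(2)},A^{(3)})$ | $6\ell+1,\dots,11\ell$ |
| 3 | $(A^{(5)},A^{(6)})$ | $15\ell+1,\dots,20\ell$ |
| 4 | $(A^{(7)},A^{(8)})$ | $21\ell+1,\dots,26\ell$ |

Pair $i$ provides estimates of $\gamma_k^2$ and of $\operatorname{Var}Y_k$, namely
$$Z^{(i)}_k:=A_kB_k,\qquad \hat s^{(i)}_k:=\frac1{(n-k)^2}\sum_{|j|\le\ell}(n-k-|j|)\,Z^{(i)}_{|j|}.$$
For $a\in W$, put
$$g_i(a):=P\big((Z^{(i)}+\hat s^{(i)})a-\hat s^{(i)}\big),$$
$$q_i(a):=n|g_i(a)|^2+\sum_{k\in K}\mu_k\Big(A_k^2+\frac1n\Big)a_k^2+\frac dn,\qquad \epsilon_i:=\Big(\frac nd\min_{a\in W}q_i(a)\Big)^{-1/2}.$$

**The aggregate.** Let $\hat a$ minimize over $W$ the strictly convex quadratic function
$$\sum_{k\in K}(1-\mu_k)\Big\{(1-a_k)^2Y_k^2-(1-a_k)\big(Z^{(2)}_k+Z^{(3)}_k\big)\Big\}+\epsilon_1q_2(a)+\epsilon_4q_3(a). \tag{5}$$
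Set $\tilde\gamma_k:=Y_k$ for $0\le k<k_0$, and
$$\tilde\gamma_k:=(1-\mu_k)(1-\hat a_k)Y_k+\mu_kY_k\qquad(k\in K). \tag{6}$$
Our estimator $\hat p$ is $\frac1{2\pi}\sum_{|k|\le\ell}\tilde\gamma_{|k|}e^{-ik\lambda}$, clipped pointwise to $[0,\sqrt{\log n}]$. The blocks serve only to choose the weights, which are then applied to the full-sample autocovariances.

### 1.2. Performance Bounds

Let $\alpha(k)$ and $\beta(k)$ be the strong mixing and absolute regularity coefficients between $\sigma(X_t:t\le0)$ and $\sigma(X_t:t\ge k)$. Recall that $\alpha\le\beta$. By $m$-dependence we mean $\alpha(m)=0$. Put
$$\kappa:=\sum_{r,s,t\in\mathbb Z}|\operatorname{cum}(X_0,X_r,X_s,X_t)|,\qquad N:=n\log n .$$
We use the following conditions, in which $L\ge1$ need not be known.

- **(A1)** $\|p\|_\infty\le L$ and $\kappa\le L$.
- **(A2)** $\min\{N\beta(\ell),\,N^2\alpha(\ell)\}\le L$.
- **(A3)** $EY_k^2\ge1/(Ln)$ for all $k\in K$.

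Condition (A2) involves only the gap $\ell$. In particular it holds under $m$-dependence for every $m\le n/26$.

**Theorem 1.1.** *Under (A1)–(A3), for every collection of candidates (1),*
$$R_n(\hat p,p)\le\inf_{c\in\mathbb R^J}R_n\Big(\sum_{j=1}^Jc_j\hat p_j,\,p\Big)+C\,\frac{M+k_0}{n}, \tag{7}$$
*where $C$ depends only on $L$.*

**Proof:** Throughout, $C$ denotes constants depending only on $L$. Write $s_k:=\operatorname{Var}Y_k$ and $m_k:=EY_k^2=\gamma_k^2+s_k$.

*Step 1: second moments.* Let $X$ be a finite stretch of the series, with covariance matrix $\Sigma$. For any real square matrix $F$,
$$\operatorname{Var}(X^\top FX)=\operatorname{tr}(F\Sigma F^\top\Sigma)+\operatorname{tr}(F\Sigma F\Sigma)+\sum_{s,t,u,v}F_{st}F_{uv}\operatorname{cum}(X_s,X_t,X_u,X_v).$$
We have $\|\Sigma\|_{\rm op}\le2\pi\|p\|_\infty$ and $|F_{st}F_{uv}|\le(F_{st}^2+F_{uv}^2)/2$. Hence, with $\|\cdot\|_{\rm F}$ the Frobenius norm,
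$$\operatorname{Var}(X^\top FX)\le(8\pi^2\|p\|_\infty^2+\kappa)\|F\|_{\rm F}^2. \tag{8}$$

Write $\xi:=Y-\gamma=\xi^-+\xi^+$, where
$$\xi^-_k:=\frac1{n-k}\sum_{t=1}^{12\ell}(X_tX_{t+k}-\gamma_k).$$
Up to an additive constant, a linear form $\langle f,\cdot\rangle$ in any of $\xi,\xi^\pm,A^{(r)}$ is a quadratic form in the data with $\|F\|_{\rm F}^2\le C|f|^2/n$. Therefore
$$\operatorname{Cov}(\xi),\ \operatorname{Cov}(\xi^\pm),\ \operatorname{Cov}(A^{(r)})\le\frac CnI. \tag{9}$$
In particular $s_k\le C/n$. Together with (A3), this gives
$$C^{-1}m_k\le\gamma_k^2+1/n\le Cm_k\qquad(k\in K). \tag{10}$$

Taking $F=ff^\top$ in (8) gives $E\langle f,X\rangle^4\le C|f|^4$. Davydov's (1968) inequality bounds the covariance of two variables by an absolute constant times $\alpha^{1/2}$ times the product of their $L_4$ norms. So $\tau:=\sum_{\ell<k\le k'}\gamma_k^2$ satisfies
$$\tau=\operatorname{Cov}\Big(X_0,\sum_{\ell<k\le k'}\gamma_kX_k\Big)\le C\sqrt{\alpha(\ell)\tau}.$$
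By (A2), $\alpha(\ell)\le L/n$. Letting $k'\to\infty$, and using Parseval's identity for the second bound, we obtain
$$\sum_{k>\ell}\gamma_k^2\le\frac Cn,\qquad\sum_k\gamma_k^2\le C. \tag{11}$$

*Step 2: decoupling.* Products of block estimates need not be square integrable, so we work with truncated means. For a random variable $V\ge0$ and a number $t>0$, write
$$V\prec t\quad\text{if}\quad E\min(V/t,N)\le C .$$
This holds whenever $EV\le Ct$. The relation is preserved under sums of a bounded number of terms and under multiplication of $V$ by $C$. It implies $\sqrt V\prec\sqrt t$, because $\sqrt x\le1+x$. It also implies $\Pr(V>Nt)\le C/N$, and hence
$$E\min(V,x)\le C(t+x/N)\qquad(x>0). \tag{12}$$

Call two random elements *separated* if, for some $u$, one is a function of $(X_t)_{t\le u}$ and the other is a function of $(X_t)_{t\ge u+\ell}$. We claim that separated positive semidefinite random matrices $S,T$ of order at most $n$ satisfy
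$$\operatorname{tr}S\prec t,\quad ET\le Ct'I\quad\Longrightarrow\quad\operatorname{tr}(ST)\prec tt'. \tag{13}$$
By scaling, assume $t=1$ and $ET\le I$.

Suppose first that $N\beta(\ell)\le L$. Replacing $S,T$ by independent copies changes $E\min(\operatorname{tr}(ST),N)$ by at most $N\beta(\ell)$. For independent copies, Jensen's inequality bounds this mean by $E\min(\operatorname{tr}S,N)\le C$.

Suppose instead that $N^2\alpha(\ell)\le L$. For integers $0\le j\le\log_2N$, define the events
$$\mathcal E_0:=\{\operatorname{tr}S\le1\},\qquad \mathcal E_j:=\{2^{j-1}<\operatorname{tr}S\le2^j\}\ \ (j\ge1),\qquad \mathcal F_j:=\{\operatorname{tr}T\le2^{-j}nN\}.$$
Then $\sum_j2^j\Pr(\mathcal E_j)\le C$. Outside $\bigcup_j\mathcal E_j$ we have $\operatorname{tr}S>N/2$, which has probability at most $C/N$. Markov's inequality gives $\Pr(\mathcal F_j^c)\le2^j/N$, so
$$N\Pr(\mathcal E_j\cap\mathcal F_j^c)\le2^j\Pr(\mathcal E_j)+N\alpha(\ell).$$
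Dehling and Philipp (1982) proved that bounded Hilbert space valued variables with mixing coefficient $\alpha$ satisfy
$$|E\langle V,V'\rangle-\langle EV,EV'\rangle|\le C_0\,\alpha\,\|V\|_\infty\|V'\|_\infty ,$$
where $C_0$ is absolute. Apply this to $S1_{\mathcal E_j}$ and $T1_{\mathcal F_j}$, whose Frobenius norms are at most their traces. Since $E[T1_{\mathcal F_j}]\le I$, we get
$$E\big[\operatorname{tr}(ST)1_{\mathcal E_j\cap\mathcal F_j}\big]\le2^j\Pr(\mathcal E_j)+C_0\,\alpha(\ell)\,nN .$$
There are at most $C\log n$ values of $j$. Summing gives $E\min(\operatorname{tr}(ST),N)\le C+C\alpha(\ell)N^2\le C$, which proves (13).

For separated nonnegative scalars it follows that
$$V\prec t,\quad V'\prec t'\quad\Longrightarrow\quad VV'\prec tt'. \tag{14}$$
Indeed, take $t=t'=1$, apply (13) with $T=\min(V',N)$, and use $\min(VV',N)\le\min(VT,N)+T$.

*Step 3: the errors of one pair.* Fix a pair $i$, and put $\zeta=\zeta^{(i)}:=Z^{(i)}-\gamma^2$ and $\delta:=\hat s^{(i)}-s$. Let $Q$ be a positive semidefinite matrix, either deterministic or separated from the observations of the pair, such that
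$$\sum_kQ_{kk}(\gamma_k^2+1/n)\prec t.$$
In particular $\operatorname{tr}Q\prec nt$. We show that
$$\zeta^\top Q\zeta\prec t/n,\qquad|\delta|^2\prec n^{-2},\qquad\delta^\top Q\delta\prec t/n. \tag{15}$$

Since $Z^{(i)}$ is symmetric in its two blocks, we may let $A$ be the block nearer in time to $Q$. Write
$$\zeta=\gamma(A-\gamma)+A(B-\gamma),\qquad T_A:=(A-\gamma)(A-\gamma)^\top,\qquad T_B:=(B-\gamma)(B-\gamma)^\top .$$
Then
$$\zeta^\top Q\zeta\le2\operatorname{tr}(D_\gamma QD_\gamma T_A)+2\operatorname{tr}(D_AQD_AT_B).$$
The first trace is $\prec t/n$ by (9) and (13). Applying (13) to the diagonal part of $Q$ and to $T_A$ gives
$$\operatorname{tr}(D_AQD_A)\le2\sum_kQ_{kk}\gamma_k^2+2\sum_kQ_{kk}(A_k-\gamma_k)^2\prec t .$$
As $(Q,A)$ is separated from $B$, the second trace is also $\prec t/n$ by (13). This proves the first part of (15).

For the second part, put $c_{k,j}:=\operatorname{cum}(X_0,X_k,X_j,X_{j+k})$. Then
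$$s_k=\frac1{(n-k)^2}\sum_{j\in\mathbb Z}(n-k-|j|)_+\big(\gamma_j^2+\gamma_{k+j}\gamma_{k-j}+c_{k,j}\big). \tag{16}$$
Thus $\delta$ consists of four contributions.

(a) The random contribution to $\delta_k$ is
$$\frac1{n-k}\sum_{|j|\le\ell}\zeta_{|j|}-\frac n{(n-k)^2}\sum_{|j|\le\ell}\frac{|j|}n\zeta_{|j|}.$$
Each sum has the form $\langle f,\zeta\rangle$, where $f$ does not depend on $k$ and has entries in $[0,2]$. By (11) and the first part of (15) with $Q=ff^\top$, its square is $\prec1/n$. The squared norm of this contribution is therefore $\prec n^{-2}$.

(b) By (11), the terms $\gamma_j^2$ with $|j|>\ell$ contribute at most $C/n^2$ to each coordinate.

(c) The cumulants contribute a vector whose $\ell_1$ norm is at most $C\kappa/n$.

(d) Let $\gamma^{[r]}$ be the two-sided sequence $(\gamma_j1_{|j|\le r})_{j\in\mathbb Z}$. Since $k+|j|=\max(|k+j|,|k-j|)$,
$$\sum_j(n-k-|j|)_+\gamma_{k+j}\gamma_{k-j}=\sum_{r=0}^{n-1}(\gamma^{[r]}*\gamma^{[r]})_{2k}.$$
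The $\ell_2$ norm of $\gamma^{[r]}*\gamma^{[r]}$ is a constant times the squared $L_4$ norm of the $r$th Fourier partial sum of $p$. By M. Riesz's theorem, the partial sum operators are uniformly bounded on $L_4$ (Zygmund, 1959, Chapter VII). So this contribution to $\delta$ has norm at most $C/n$.

Together these give $|\delta|^2\prec n^{-2}$. Finally, $\delta^\top Q\delta\le|\delta|^2\operatorname{tr}Q\prec t/n$ by (14).

*Step 4: the penalties control linear forms.* Let $a^*$ minimize over $W$ the risk
$$\mathcal R(a):=\sum_{k\in K}E\big((1-a_k)Y_k-\gamma_k\big)^2=\sum_{k\in K}\big\{a_k^2\gamma_k^2+(1-a_k)^2s_k\big\}.$$
The normal equations and Parseval's identity give
$$P(ma^*)=Ps,\qquad \mathcal R(a^*)\le\pi\inf_cR_n\Big(\sum_jc_j\hat p_j,\,p\Big). \tag{17}$$
Put $H:=U(U^\top D_mU)^{-1}U^\top$. The matrix $D_m^{1/2}HD_m^{1/2}$ is an orthogonal projection of rank $d$, so
$$\sum_{k\in K}m_kH_{kk}=d,\qquad H\le D_m^{-1}. \tag{18}$$

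Let $y\in\mathbb R^K$ be deterministic or separated from the observations of pair $i$, and suppose $y^\top Hy\prec t$. We claim that there is a variable $\rho\prec t$, depending only on $y$ and pair $i$, such that
$$\langle a-a^*,y\rangle^2\le\rho\,q_i(a)\qquad\text{simultaneously for all }a\in W. \tag{19}$$

Set $v:=Hy$ and $e:=\zeta+\delta$. Then $v\in W$, $P(mv)=Py$, and $\sum_km_kv_k^2=y^\top Hy\prec t$. By (17),
$$g_i(a)=P\big(m(a-a^*)+ea-\delta\big). \tag{20}$$
Taking the inner product with $v$ yields
$$\langle a-a^*,y\rangle=\langle v,g_i(a)\rangle-\langle a,ve\rangle+\langle v,\delta\rangle .$$
By (4) and the Cauchy–Schwarz inequality, (19) holds with
$$\rho:=\frac{|v|^2}n+n\,e^\top D_v\Gamma D_v\,e+n\langle v,\delta\rangle^2 .$$
The first term is at most $L\sum_km_kv_k^2$ by (A3). For the other two, apply (15) with $Q=D_v\Gamma D_v$ and with $Q=vv^\top$, extended by zeros outside $K$. In both cases $Q_{kk}\le2v_k^2$ by (3), so (10) verifies the hypothesis of Step 3. Hence $\rho\prec t$.

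*Step 5: the size of the multipliers.* Let
$$G:=\frac dn+\sum_{k\in K}\mu_km_k(a_k^*)^2 .$$
We show that, for each $i$,
$$q_i(a^*)\prec G,\qquad\frac1{\epsilon_i}\prec\sqrt{\frac{nG}d},\qquad\epsilon_i\prec\sqrt{\frac d{nG}}. \tag{21}$$

By (20), $g_i(a^*)=P(ea^*-\delta)$. Apply (15) with $Q=D_{a^*}PD_{a^*}$ and $t=G$, which (3) and (10) permit. This gives $n|g_i(a^*)|^2\prec G$. The remaining terms of $q_i(a^*)$ have mean at most $CG$. This proves the first assertion, and the second follows from $\min_Wq_i\le q_i(a^*)$.

For the third, take the deterministic vector $y:=\mu ma^*$. By (18), $y^\top Hy\le G$, so (19) holds with $\rho\prec G$. Also,
$$\langle a,y\rangle^2\le Vq_i(a),\qquad V:=\sum_{k\in K}\mu_km_k(a_k^*)^2\,\frac{m_k}{A_k^2+1/n},$$
where $A$ is the block appearing in $q_i$. The last fraction is at most $C+2n(A_k-\gamma_k)^2$, so $EV\le CG$. For every $a\in W$ we have
$$G=\frac dn+\langle a,y\rangle-\langle a-a^*,y\rangle,\qquad\Big(\frac dn\Big)^2\le Gq_i(a).$$
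Therefore $G^2\le3(G+V+\rho)\min_Wq_i$. It follows that $1/\min_Wq_i\prec1/G$, which completes the proof of (21).

*Step 6: the oracle inequality.* Consider the weighted loss
$$\Lambda(a):=\sum_{k\in K}(1-\mu_k)\big((1-a_k)Y_k-\gamma_k\big)^2 .$$
Up to a term free of $a$, it equals the sum over $k$ in (5) minus $\langle a,y^-+y^+\rangle$, where
$$y^-:=(1-\mu)(\zeta^{(2)}-2\gamma\xi^-),\qquad y^+:=(1-\mu)(\zeta^{(3)}-2\gamma\xi^+).$$
Let $Q:=D_{1-\mu}HD_{1-\mu}$. By (10) and (18), $\sum_kQ_{kk}(\gamma_k^2+1/n)\le Cd$. Using (15) for the $\zeta$ terms and (9) for the $\xi^\pm$ terms, we obtain $(y^\pm)^\top Hy^\pm\prec d/n$.

The vector $y^-$ involves only times up to $13\ell$, so it is separated from pair 3. The vector $y^+$ involves only times after $12\ell$, so it is separated from pair 2. Thus (19) supplies $\rho^\pm\prec d/n$ with
$$|\langle\hat a-a^*,y^-\rangle|\le\epsilon_4q_3(\hat a)+\frac{\rho^-}{\epsilon_4},\qquad|\langle\hat a-a^*,y^+\rangle|\le\epsilon_1q_2(\hat a)+\frac{\rho^+}{\epsilon_1}.$$
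Compare the values of (5) at $\hat a$ and $a^*$. The penalties at $\hat a$ cancel, leaving
$$\Lambda(\hat a)\le\Lambda(a^*)+\Xi,\qquad\Xi:=\epsilon_4q_3(a^*)+\frac{\rho^-}{\epsilon_4}+\epsilon_1q_2(a^*)+\frac{\rho^+}{\epsilon_1}.$$
The variables $q_3(a^*)$ and $\rho^-$ involve only times up to $20\ell$, so they are separated from $\epsilon_4$. Likewise $q_2(a^*)$ and $\rho^+$ involve only times after $6\ell$, so they are separated from $\epsilon_1$. By (14) and (21),
$$\Xi\prec\sqrt{Gd/n}.$$

If $\log n<L^2$, then $\hat p$ and $p$ take values in $[0,L]$. In that case $R_n(\hat p,p)\le2\pi L^2\le C/n$, and (7) holds.

Otherwise, clipping can only reduce the loss, and $\pi\|\hat p-p\|^2\le2\pi^2\log n$. Parseval's identity and convexity of the square, applied to (6), give
$$\pi\|\hat p-p\|^2\le\Lambda(a^*)+\sum_{k<k_0}\xi_k^2+\sum_{k\in K}\mu_k\xi_k^2+\sum_{k>\ell}\gamma_k^2+\min(\Xi,\,2\pi^2\log n).$$
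For every real $x$ we have $x^2\gamma_k^2+(1-x)^2s_k\ge m_kx^2/2-s_k$. Hence
$$E\Lambda(a^*)\le\mathcal R(a^*)-\frac G2+\frac{Cd}n .$$
Taking expectations and using (3), (9), (11) and (12), we conclude that
$$\pi R_n(\hat p,p)\le\mathcal R(a^*)-\frac G2+C\sqrt{\frac{Gd}n}+C\,\frac{d+k_0}n\le\mathcal R(a^*)+C\,\frac{d+k_0}n .$$
With (17) and $d\le M+1$, this is (7). $\square$

We now specialize to a fixed series. The next result covers the three mixing regimes of Chang and Politis (2014): $m$-dependence, exponential strong mixing, and polynomial strong mixing with exponent above 2.

**Theorem 1.2.** *Suppose that $\gamma_0>0$, $\|p\|_\infty<\infty$ and $\kappa<\infty$. Suppose also that $\alpha(k)=O(k^{-c})$ for some $c>2$, or $\beta(k)=O(k^{-c})$ for some $c>1$. Then there are $k_1$ and $C$, depending only on the law of the series, such that (7) holds for all candidates whenever $k_1\le k_0\le\ell$. Moreover:*

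*(i) Every $m$-dependent series with $0<EX_t^4<\infty$ satisfies these hypotheses, and one may take $k_1=2m$.*

*(ii) One may take $k_1=1$ unless $nEY_k^2\to0$ for some $k\ge1$. This exception does not occur for Gaussian series or for linear series with i.i.d. innovations.*

**Proof:** Conditions (A1) and (A2) hold with some $L$ independent of $n$. By (16),
$$(n-k)s_k\ge\gamma_0^2-\sum_j|\gamma_{k+j}\gamma_{k-j}|-\sum_j|c_{k,j}| .$$
Both sums tend to zero as $k\to\infty$, because $\sum_j\gamma_j^2<\infty$ and $\kappa<\infty$. So (A3) holds, uniformly in $n$, from some lag $k_1$ on, and Theorem 1.1 applies.

Under $m$-dependence, a covariance or cumulant vanishes whenever its ordered time indices have a gap of at least $m$. Hence $\|p\|_\infty$ and $\kappa$ are finite, and both sums above vanish for $k\ge2m$. This proves (i).

For fixed $k$, (16) gives
$$ns_k\to4\pi\int_{-\pi}^\pi\cos^2(k\lambda)\,p(\lambda)^2\,d\lambda+\sum_jc_{k,j}.$$
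So $nEY_k^2=n\gamma_k^2+ns_k$ has a limit in $[0,\infty]$. If this limit is positive for $1\le k<k_1$, then (A3) holds with $k_0=1$ for all large $n$. The finitely many other $n$ are absorbed in $C$, since $\hat p$ is clipped. For Gaussian and linear series, $\sum_jc_{k,j}$ is a multiple of $\gamma_k^2$, so the limit is positive whether or not $\gamma_k=0$. $\square$

**Remark.** If degenerate lags cannot be ruled out and $k_1$ is unknown, one may let $k_0\to\infty$ arbitrarily slowly. By (7), the cost is additive in $k_0$. The conditions $\|p\|_\infty<\infty$ and $\kappa<\infty$ are not listed in the two strong mixing theorems of Chang and Politis (2014). They do follow from the assumptions of Parzen's (1957) variance formula, on which those theorems rely.

The factor $b$ can also be removed from the bound for the original sample-splitting estimator, by a much simpler argument. Let $p_1,\dots,p_J$ be the candidates computed on the training set. The estimator $\hat p^{\rm CP}$ of Chang and Politis is the orthogonal projection of the validation periodogram $I_v$ onto their span.

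**Theorem 1.3.** *If the series is $m$-dependent and the buffer between the training and validation sets has length at least $m$, then*
$$R_n(\hat p^{\rm CP},p)\le E\min_{c\in\mathbb R^J}\Big\|\sum_jc_jp_j-p\Big\|^2+\Big(4\pi\|p\|_\infty^2+\frac\kappa{2\pi}\Big)\frac M{n_v}+\frac1{2\pi n_v^2}\sum_{|k|<m}k^2\gamma_k^2 .$$

**Proof:** Condition on the training set, which is independent of $I_v$. Take a real orthonormal basis $\phi_j=\sum_ka_{j,k}e^{ik\lambda}/\sqrt{2\pi}$ of the span. It has at most $M$ elements, and the loss exceeds the minimum by $\sum_j\langle I_v-p,\phi_j\rangle^2$.

Each $\langle I_v,\phi_j\rangle$ is a quadratic form with matrix $F_{st}=a_{j,s-t}/(\sqrt{2\pi}\,n_v)$, so $\|F\|_{\rm F}^2\le1/(2\pi n_v)$. By (8), the variances sum to at most the second term of the bound. By Bessel's inequality, the squared biases sum to at most $\|EI_v-p\|^2$, which is at most the third term. $\square$

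### 1.3. Lower Bound

The remainder in Theorem 1.1 has the optimal order even for Bartlett windows and Gaussian moving averages. The proof uses the gap between ideal and attainable risk for sparse signals, familiar from Donoho and Johnstone (1994).

**Theorem 1.4.** *There are absolute constants $c_0>0$ and $M_0$ with the following property. Let $M_0\le M\le\ell$, and take the Bartlett weights $w_{j,k}=(1-k/j)_+$, $j=1,\dots,M$. For every estimator $\bar p$ there is a Gaussian moving average, satisfying (A1)–(A3) with $L=4$ and $k_0=1$, such that*
$$R_n(\bar p,p)\ge\inf_{c\in\mathbb R^M}R_n\Big(\sum_{j=1}^Mc_j\hat p_j,\,p\Big)+c_0\frac Mn .$$

**Proof:** Let $T$ be a large absolute integer constant, and put
$$M_0:=T+1,\qquad h:=\lfloor(M-1)/T\rfloor\ge\frac M{2T},\qquad\theta:=\sqrt{88/n}.$$
Divide the lags $1,\dots,Th$ into $h$ groups of size $T$, and consider the sets $S$ containing one lag from each group. At most $2^hT^{h/2}$ of these sets differ from a given one in fewer than $h/2$ groups. Greedy selection therefore gives a family $\mathcal S$ of at least $(T/4)^{h/2}$ sets, any two of which differ in at least $h/2$ groups.

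Spencer (1985) proved that any $h$ vectors in $[-1,1]^D$, with $D\ge h$, have a signed sum of sup norm at most $C_1\sqrt{h\log(2D/h)}$, where $C_1$ is absolute. Apply this to the functions $\cos k\lambda$, $k\in S$, on a uniform grid of $D=7Th$ frequencies. With the resulting signs, define
$$2\pi p_S(\lambda):=1+2\theta\sum_{k\in S}\pm\cos k\lambda .$$
By Bernstein's inequality, the sup norm of a trigonometric polynomial of degree at most $Th$ is at most twice its largest absolute value on this grid. Since $h\le n/T$,
$$\|2\pi p_S-1\|_\infty\le4C_1\sqrt{88\log(14T)/T}\le\tfrac12$$
for large $T$.

The Gaussian series with density $p_S$ is $M$-dependent and has $\kappa=0$. Its covariance matrix $\Sigma$ has eigenvalues in $[\frac12,\frac32]$. For symmetric $F$ we have $\operatorname{Var}(X^\top FX)=2\operatorname{tr}(F\Sigma F\Sigma)$. This gives $s_k\ge1/(4n)$ and $s_k\le5/n$ for $0\le k\le\ell$, so (A1)–(A3) hold with $L=4$.

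The Bartlett weights form a triangular system, so they span all weight sequences supported on $\{0,\dots,M-1\}$. One linear combination therefore uses $Y_k$ for $k\in\{0\}\cup S$ and zero elsewhere. Its risk is at most
$$\frac{5(h+1)}{\pi n}\le\frac{10h}{\pi n}. \tag{22}$$

On the other hand, distinct $S,S'\in\mathcal S$ satisfy $\|p_S-p_{S'}\|^2\ge h\theta^2/\pi$. Since $x-\log(1+x)\le x^2$ for $|x|\le\frac12$, the Kullback–Leibler divergence of $\mathcal N(0,\Sigma)$ from $\mathcal N(0,I)$ is at most
$$\tfrac12\|\Sigma-I\|_{\rm F}^2\le nh\theta^2=88h .$$
By Fano's inequality, every rule for identifying $S$ has maximal error probability at least
$$1-\frac{88h+\log2}{(h/2)\log(T/4)},$$
which is at least $\frac12$ for large $T$. Applying this to the rule that selects the $p_S$ nearest to $\bar p$ gives
$$\max_{S\in\mathcal S}R_n(\bar p,p_S)\ge\frac12\cdot\frac{h\theta^2}{4\pi}=\frac{11h}{\pi n}.$$
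Subtracting (22) proves the theorem with $c_0=1/(2\pi T)$. $\square$

## 2. Conclusions

Under (A1)–(A3) with $k_0=1$, the optimal remainder for linear aggregation of lag window estimators has order $M/n$. It is attained without withholding observations from the candidates, for arbitrary windows and bandwidths, and with only four moments. Once the design weights are computed, the procedure requires three quadratic minimizations in dimension at most $M+1$.

The constants have not been optimized, and we have not studied the procedure numerically. The benchmark in Theorem 1.1 is the best deterministic combination, as in (2). We do not know whether the same remainder is attainable against the combination of full-sample candidates that minimizes the realized loss.
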